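\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Ec}{\mathcal E}
\newcommand{\tv}{\tilde v}
\newcommand{\tU}{\tilde U}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\ep}{\hfill$\Box$\medskip}

\begin{document}
\title{Optimal insurance demand for general claims: classical solution and sharp uniqueness for the dual variational inequality}
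\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent buys proportional insurance in order to maximize expected utility of terminal wealth, and may never go bankrupt. Mnif (2010) derived the dual Hamilton--Jacobi--Bellman variational inequality (HJBVI) of this problem. He studied uniqueness for power utility and finitely many claim sizes, assuming that a dual minimizer exists. We treat every claim measure with finite first moment and every increasing, strictly concave, sublinear utility, without assuming dual attainment. We prove a comparison principle for semicontinuous sub- and supersolutions. We then give two boundary conditions which are necessary and sufficient for a viscosity solution to be the dual value function. Neither can be omitted, which corrects the earlier uniqueness statement. For differentiable utilities bounded below, the dual value function is moreover a $C^1$ classical solution, and it is the only convex one. The optimal strategy is obtained in feedback form.
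\end{abstract}

\noindent{\bf Key words:} Optimal insurance; duality; variational inequality; comparison principle; classical solution; free boundary.

\medskip
\noindent{\bf MSC Classification:} 93E20, 49L25, 91G05, 35R09.

\section{Introduction}

We consider an agent who faces a stream of random losses and can cede a proportion of each of them against a premium. Continuous-time models of this decision go back to Briys \cite{Br} and Gollier \cite{Go}. Touzi \cite{To} solved a version with shocks proportional to wealth by martingale duality, the method of Karatzas, Lehoczky and Shreve \cite{KLS} and Cox and Huang \cite{CH}. When the shocks are additive, positivity of wealth is a true state constraint. El Karoui and Jeanblanc \cite{EJ} dualized such constraints by means of a nonincreasing multiplier, and Mnif and Pham \cite{MP} developed the corresponding semimartingale theory.

The work closest to ours is Mnif \cite{M1}. For power utility and bounded compound Poisson claims, he shows that the dual value function $\tv$ is a possibly discontinuous viscosity solution of a nonlocal HJBVI. His main result states that $\tv$ is the unique solution in a weighted Lipschitz class, provided that there are finitely many claim sizes and that the dual problem has a minimizer. Two questions are left open there. One is comparison for general claims, where the unbounded control makes the Hamiltonian discontinuous. The other is the regularity of $\tv$. The companion paper \cite{M2} assumes smoothness in its verification theorem, and expresses the optimal strategy when there is a single claim size.

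We know of no later work which settles these questions. For diffusion models, regularity has been obtained through the dual problem by Bian, Miao and Zheng \cite{BMZ}, by Federico, Gassiat and Gozzi \cite{FGG} and, under a no-borrowing constraint, by Ferrari and Sch\"utz \cite{FS}. Our equation has no diffusion term. Cretarola et al.\ \cite{CGPT} prove $C^1$ regularity for a different first order nonlocal equation, which comes from a consumption problem. General nonlocal comparison theorems, such as \cite{BI,CLLT}, require continuity properties of the Hamiltonian. These fail here, since the Hamiltonian can take the value $-\infty$.

In this paper the claim measure is only required to have a finite first moment, and the utility function is general. Our results are the following.
\begin{itemize}
\item Comparison holds for semicontinuous sub- and supersolutions which are ordered at the terminal time and at the two ends of the dual state space (Theorem \ref{comp}). No convexity or Lipschitz assumption is made.
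\item Every subsolution with the right terminal data lies below $\tv$. A supersolution lies above $\tv$ \emph{if and only if} it satisfies two explicit boundary conditions (Corollary \ref{uniq}). These conditions are absent from \cite{M1}. Examples \ref{ex0} and \ref{exinf} show that the comparison and uniqueness statements of that paper are false without them, even for one claim size.
\item If the utility is differentiable and bounded below, as in \cite{M1}, then $\tv$ is a $C^1$ classical solution, and the free boundary, when there is one, is continuous (Theorem \ref{reg}). Among convex classical solutions it is unique without any boundary or growth condition.
\item The optimal strategy is a feedback given by the Hamiltonian (Theorem \ref{feed}). No dual minimizer is needed. This matters, because none need exist when claims are uniformly distributed (Example \ref{noatt}).
\end{itemize}

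The proof of comparison does not reduce the controls to a compact set. We transform the subsolution into a smooth strict subsolution and use it as a test function. The smoothing is the shaking technique of Krylov \cite{Kr} (see also \cite{BJ}), applied to dilations. We combine it with an affine change of the dual variable, which removes the singularity at the origin, and with a generic linear perturbation in the spirit of Stegall \cite{St}, which the nonlocal operator does not see.

Section 2 presents the model and Section 3 the dual problem. Regularity and the viscosity property are the subject of Section 4, and uniqueness that of Section 5. The longer proofs are collected in the Appendix.

\section{Problem formulation}

Fix $T>0$. Let $\mu$ be a Poisson random measure on $[0,T]\times\R_+$ with compensator $\pi(dz)dt$, and let $\tilde\mu$ be the compensated measure.

\begin{Assumption}\label{Api}
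The measure $\pi$ is $\sigma$-finite and $m:=\int z\,\pi(dz)\in(0,\infty)$.
\end{Assumption}

The agent receives income at rate $\alpha\in\R$. When she retains the fraction $\theta$ of the claims, she pays the premium rate $\beta(1-\theta)$, where $\beta\ge0$. Put
\[
a=\alpha-\beta,\quad K=|a|+\beta,\quad b(t)=\max(-a,0)(T-t),\quad
S_s=\int_0^s\!\!\int z\,\mu(du,dz),\quad R_s=\beta s-S_s .
\]
Both signs of $a$ are allowed. For the problem started at time $t$, we use the augmented filtration $(\Fc_s)$ generated by $\mu$ after $t$. Let $\Theta_t$ be the set of predictable processes with values in $[0,1]$. The wealth associated with $\theta\in\Theta_t$ is
\[
X_s=x+a(s-t)+\int_t^s\theta_u\,dR_u,\qquad t\le s\le T .
\]
We call $\theta$ admissible, and write $\theta\in\Ac(t,x)$, if $X\ge0$ on $[t,T]$.

\begin{Assumption}\label{AU}
The function $U:(0,\infty)\to\R$ is increasing and strictly concave, and $U(x)/x\to0$ as $x\to\infty$.
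\end{Assumption}

Assumptions \ref{Api} and \ref{AU} are in force throughout. We set $U(0)=U(0+)\ge-\infty$, and $U=-\infty$ on $(-\infty,0)$. The conjugate $\tU(y)=\sup_x\{U(x)-xy\}$ is finite, convex and nonincreasing on $(0,\infty)$. It satisfies $\tU(0):=\tU(0+)=U(\infty)$ and $\tU(y)/y\to0$ as $y\to\infty$. By power utility we mean $U(x)=x^\eta/\eta$ with $0<\eta<1$. The value function is
\[
v(t,x)=\sup_{\theta\in\Ac(t,x)}E[U(X_T)],\qquad \sup\emptyset=-\infty .
\]

Let $\bar z\in(0,\infty]$ be the supremum of the support of $\pi$, and let $h(x)=\min(1,x_+/\bar z)$. Let $\Sigma$ be the convex set of positive Borel functions $\rho$ such that $\rho$ and $1/\rho$ are bounded and $\pi(\rho\ne1)<\infty$. Since $m>0$, we can fix $\rho_0\in\Sigma$ with $\int\rho_0(z)z\,\pi(dz)\ge\beta$.

\begin{Lemma}\label{adm}
1) Let $a<0$. A strategy is admissible if and only if $X\ge b$. The process $X-b$ is the wealth process of the model with the same $\beta$ and with $a=0$.

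\noindent 2) Let $a\ge0$ and $x\ge0$. The admissible wealth processes are the solutions of
\begin{equation}\label{flow}
dX_s=a\,ds+\phi_s\,h(X_{s-})\,dR_s,\qquad X_t=x,\qquad \phi\in\Theta_t .
\end{equation}
\end{Lemma}
\pf 1) We have $X_s-b(s)=x-b(t)+\int_t^s\theta\,dR$. This is a supermartingale under the equivalent measure which gives $\mu$ the compensator $\rho_0(z)\pi(dz)ds$. Its terminal value is $X_T$, so $X_T\ge0$ implies $X\ge b$.

2) If $X\ge0$, then $\mu$ does not charge $\{\theta_sz>X_{s-}\}$, and so neither does its compensator. Hence $\theta\le h(X_-)$ $ds\otimes dP$-a.e. Conversely, (\ref{flow}) has Lipschitz coefficients. Its solution satisfies a linear equation $dX=a\,ds+X_-dM$ with $\Delta M\ge-1$, and is therefore nonnegative. \ep

In particular, when $\bar z=\infty$, only full insurance is admissible. The results of Section 5 are not trivial even in that case.

\medskip\noindent{\bf Notation.} We write $\Oc=[0,T)\times(0,\infty)$ and $\Oc_T=[0,T]\times(0,\infty)$. The symbols $\partial_t,\partial_x,\partial_y$ denote partial derivatives, and $C$ is a constant whose value may vary.

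\section{Dual optimization problem}

Let $\Yc(t)$ be the set of products $Y=Z^\rho D$ of the following kind. The process $Z^\rho=\Ec\big(\int_t^\cdot\int(\rho_s(z)-1)\tilde\mu(ds,dz)\big)$ is a strictly positive martingale. The process $D$ is nonnegative, nonincreasing, predictable and c\`adl\`ag, with $D_t=1$. Put
\[
\ell(\rho)=a+\Big(\beta-\int\rho(z)z\,\pi(dz)\Big)_+ .
\]
The function $\ell$ is convex, $a\le\ell\le a+\beta$, and $\ell(\rho_0)=a$. As in \cite{M1}, the dual value function is
\begin{equation}\label{dual}
\tv(t,y)=\inf_{Y\in\Yc(t)}E\Big[\tU(yY_T)+\int_t^TyY_s\,\ell(\rho_s)\,ds\Big].
\end{equation}

Conjugacy relations of the next type are known under further hypotheses \cite{MP}. We give a direct proof, by the minimax argument familiar from \cite{KS}.

\begin{Theorem}\label{duality}
The function $\tv$ is finite and, for all $t\in[0,T]$, $x\in\R$ and $y>0$,
\begin{equation}\label{conj}
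\tv(t,y)=\sup_{x\in\R}\{v(t,x)-xy\},\qquad v(t,x)=\inf_{y>0}\{\tv(t,y)+xy\}.
\end{equation}
An optimal strategy exists whenever $v(t,x)>-\infty$.
\end{Theorem}
\pf See Appendix. \ep

The proof shows that $\tv$ is unchanged if $\rho$ and $1/\rho$ are required to be bounded, or if controls may depend on the claims before $t$. Hence $\tv$ is the function studied in \cite{M1}. Choosing $\theta=0$ in the primal problem and $Y=1$ in the dual one gives
\begin{equation}\label{bounds}
\tU(y)-b(t)y\le\tv(t,y)\le\tU(y)+K(T-t)y .
\end{equation}

\begin{Lemma}\label{basic}
Let $a\ge0$.

\noindent 1) The function $v(t,\cdot)$ is strictly increasing and strictly concave on the set where it is finite, and $U(x)\le v(t,x)\le U(x+KT)$.

\noindent 2) For $x\ge0$ and $t\le s\le T$, we have $v(t,x)=\sup_{\theta\in\Ac(t,x)}E[v(s,X_s)]$. Along an optimal strategy with finite value, $v(s,X_s)$ is a martingale.

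\noindent 3) For $x\ge0$ and $0\le r\le T-t$,
\begin{equation}\label{time}
v(t+r,x)\le v(t,x)\le v(t+r,x+Kr),\qquad 0\le\tv(t,y)-\tv(t+r,y)\le Kry .
\end{equation}
The function $v$ is continuous on $[0,T]\times(0,\infty)$ and upper semicontinuous on $[0,T]\times\R$. The functions $\tv$ and $\hat x:=-\partial_y\tv$ are continuous on $\Oc_T$, and $\hat x(t,y)$ is the unique maximizer in (\ref{conj}).
\end{Lemma}
\pf See Appendix. \ep

For a function $\psi$ which is differentiable in $y$, define
\begin{align*}
A^\rho\psi(t,y)&=\int\big[\psi(t,\rho(z)y)-\psi(t,y)-(\rho(z)-1)y\,\partial_y\psi(t,y)\big]\pi(dz),\\
H[\psi](t,y)&=\inf_{\rho\in\Sigma}\{A^\rho\psi(t,y)+y\ell(\rho)\}\in[-\infty,\infty).
\end{align*}
The HJBVI is
\begin{equation}\label{VI}
\min\{\partial_tf+H[f],\,-\partial_yf\}=0\quad\mbox{on }\Oc,
\end{equation}
with terminal condition $f(T,\cdot)=\tU$.

\begin{Remark}\rm
In \cite{M1}, $\pi$ is finite and the infimum also runs over unbounded $\rho$. The Hamiltonian is the same. To see this, replace $\rho$ by $1$ outside $\{1/n\le\rho\le n\}$ and apply monotone convergence to the positive and negative parts of the integrand.
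\end{Remark}

\section{Classical and viscosity solution}

We keep the definition of \cite{M1}. For $f$ locally bounded on $\Oc_T$, let $f^*$ and $f_*$ be its upper and lower semicontinuous envelopes on $\Oc_T$, computed from its values on $\Oc$. Let $H_*[\psi]$ be the lower semicontinuous envelope of $(t,y)\mapsto H[\psi](t,y)$.

\begin{Definition}\label{visc}
Test functions $\psi$ belong to $C^1(\Oc_T)$.

\noindent (i) $f$ is a subsolution of (\ref{VI}) if $\min\{\partial_t\psi+H[\psi],-\partial_y\psi\}\ge0$ at each point of $\Oc$ where $f^*-\psi$ has a strict global maximum.

\noindent (ii) $f$ is a supersolution if $\min\{\partial_t\psi+H_*[\psi],-\partial_y\psi\}\le0$ at each point of $\Oc$ where $f_*-\psi$ has a strict global minimum.

\noindent (iii) $f$ is a viscosity solution if it is both. It has terminal value $\tU$ if $f^*(T,\cdot)=f_*(T,\cdot)=\tU$.
\end{Definition}

\begin{Theorem}\label{reg}
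1) The functions $\tv$ and $\partial_y\tv$ are continuous on $\Oc_T$, and $\tv$ is a viscosity solution of (\ref{VI}) with terminal value $\tU$. In the no-jump region $\Oc_1=\{(t,y)\in\Oc:\partial_y\tv<0\}$, it is of class $C^1$ and $\partial_t\tv+H[\tv]=0$.

\noindent 2) If $a\le0$, then $\tv\in C^1(\Oc)$ and $\partial_t\tv+H[\tv]=0$ on all of $\Oc$.

\noindent 3) If $a>0$, $U\in C^1(0,\infty)$ and $U(0)>-\infty$, then $\tv\in C^1(\Oc)$. There is a continuous function $y^*:[0,T)\to(0,\infty)$ such that
\[
\Oc_1=\{y<y^*(t)\},\qquad \partial_t\tv+H[\tv]=a\,(y-y^*(t))_+\quad\mbox{on }\Oc .
\]
In cases 2) and 3), $\tv$ therefore solves (\ref{VI}) at every point.
\end{Theorem}
\pf See Appendix. \ep

When $a>0$ and $U(0)=-\infty$, we do not prove that $\partial_t\tv$ is continuous across the free boundary. Part 1) still applies.

For $v(t,x)>-\infty$ and $\theta\in[0,1]$, put
\[
G(t,x,y,\theta)=(a+\beta\theta)y+\int\big[v(t,x-\theta z)-v(t,x)\big]\pi(dz)\in[-\infty,\infty).
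\]

\begin{Theorem}\label{feed}
For $(t,y)\in\Oc$,
\begin{equation}\label{HF}
H[\tv](t,y)=\max_{\theta\in[0,1]}G\big(t,-\partial_y\tv(t,y),y,\theta\big),
\end{equation}
and the maximizer $\hat\theta(t,y)$ is unique. Let $\theta$ be an optimal strategy with finite value and wealth $X$. Then, $ds\otimes dP$-a.e., $\theta_s=0$ on $\{X_s=b(s)\}$, while on $\{X_s>b(s)\}$
\[
\theta_s=\hat\theta(s,y_s),\qquad X_s=-\partial_y\tv(s,y_s),
\]
where $y_s$ is the right derivative of $v(s,\cdot)$ at $X_s$.
\end{Theorem}
\pf See Appendix. \ep

The existence of a dual minimizer, assumed in \cite{M1}, cannot be expected for general claims. The mechanism is a loss of mass in the marginal utility, well known from \cite{KS} and, for L\'evy models, from Nutz \cite{Nu}.

\begin{Example}\label{noatt}\rm
Take power utility, $a=0$, $\bar z=1$ and $\beta>I:=\int z(1-z)^{\eta-1}\pi(dz)$. For instance, let $\pi$ be Lebesgue measure on $[0,1]$, $\eta=1/2$ and $\alpha=\beta=2$, so that $I=4/3$. Then, for $t<T$ and all large $y$, the infimum in (\ref{dual}) is not attained.

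Indeed, let $0<x<e^{-\beta(T-t)}$. By (\ref{flow}), admissible wealth processes stay below $1$ and have the form $x\Ec(\int\phi\,dR)$. Hence $v(t,x)=c(t)U(x)$ in this range. With $y=c(t)x^{\eta-1}$,
\[
G(t,x,y,\phi x)=c(t)x^\eta\Big[\beta\phi+\frac1\eta\int\big((1-\phi z)^\eta-1\big)\pi(dz)\Big],
\]
which is strictly increasing in $\phi\in[0,1]$ because $\beta>I$. By Theorem \ref{feed}, the optimal wealth is $X=x\Ec(R-R_t)>0$. The formula
\[
E[(X_T/x)^p]=\exp\Big\{(T-t)\Big(p\beta+\int((1-z)^p-1)\pi(dz)\Big)\Big\},
\]
used with $p=\eta$ and $p=\eta-1$, gives $E[U'(X_T)]=ye^{(T-t)(I-\beta)}<y$.

A minimizer $Y=Z^\rho D$ would turn every inequality leading to (\ref{weak}) below into an equality. Thus $yY_T=U'(X_T)$ and $\int X_-dD=0$. It follows that $D\equiv1$ and $E[U'(X_T)]=y$, a contradiction.
\end{Example}

\section{Uniqueness}

We begin with some properties of subsolutions. The first is a local formulation, of the kind introduced by Soner \cite{So}. Let $D^+u(t,y)$ be the set of gradients at $(t,y)$ of the $C^1$ functions $\varphi$ such that $u-\varphi$ has a local maximum there, relative to $\Oc_T$. It coincides with the Fr\'echet superdifferential.

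\begin{Lemma}\label{local}
Let $f$ be a subsolution and $u=f^*$. For $\lambda\in(0,1]$ and $d\ge0$, put $\bar u(t,y)=u(t,\lambda y+d)$.

\noindent 1) If $(t,y)\in\Oc$ and $(q,p)\in D^+\bar u(t,y)$, then $p\le0$ and, for all $\rho\in\Sigma$,
\begin{equation}\label{L}
q+\int\big[\bar u(t,\rho(z)y)-\bar u(t,y)-(\rho(z)-1)yp\big]\pi(dz)+y\ell(\rho)\ge-K\big((1-\lambda)y+d\big).
\end{equation}
2) The function $u(t,\cdot)$ is nonincreasing for each $t\in[0,T]$.

\noindent 3) If $u(T,\cdot)\le\tU$, then for each $t\in[0,T]$
\begin{equation}\label{apriori}
\sup_{y>0}u(t,y)\le U(\infty),\qquad \limsup_{(s,y)\to(t,\infty)}\frac{u(s,y)}y\le-b(t).
\end{equation}
\end{Lemma}
\pf 1) First let $\lambda=1$ and $d=0$. Choose $\varphi\in C^1$ with value $u(t,y)$ and gradient $(q,p)$ at $(t,y)$, such that $\varphi>u$ in a punctured neighbourhood. Choose smooth functions $g_n>u$ which decrease to $u$, and smooth cutoffs $\chi_n$ which equal $1$ near $(t,y)$ and whose supports shrink to this point. For large $n$, the function $\psi_n=\chi_n\varphi+(1-\chi_n)g_n$ is a test function in Definition \ref{visc}(i). Moreover $\psi_n\to u$ pointwise, with a locally uniform upper bound. So $p\le0$, and Fatou's lemma gives (\ref{L}).

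In general, put $y'=\lambda y+d$ and $\rho'=(\lambda y\rho+d)/y'\in\Sigma$. Then $(q,p/\lambda)\in D^+u(t,y')$. The integral in (\ref{L}) equals the corresponding integral for $u$ at $y'$, with control $\rho'$ and slope $p/\lambda$. It remains to note that, by convexity,
\[
y'\ell(\rho')\le\lambda y\ell(\rho)+d\,\ell(1)\le y\ell(\rho)+K((1-\lambda)y+d).
\]

2) Suppose that $t<T$, $y_1<y_2$ and $0<\eps<u(t,y_2)-u(t,y_1)$. Maximize
\[
u(s,y)-n(s-t)^2-\frac{\eps}{y_2+1-y}
\]
over $[0,T]\times[y_1,y_2+1)$. For large $n$, upper semicontinuity forces a maximizer to satisfy $s<T$ and $y>y_1$. This gives a supergradient with $p>0$, contrary to 1). Monotonicity passes to $t=T$ by the definition of $f^*$.

3) Let $\lambda=1$ and $d>0$. By 2), $\bar u$ is bounded above. Put
\[
\varphi(t,y)=\tU(d)+(Kd+ay)(T-t)+\eps e^{k(T-t)}(y^{-1}+y^2).
\]
The operator $A^{\rho_0}$ vanishes on affine functions and multiplies each power of $y$ by a constant. So for $k$ large, independently of $\eps>0$, we have $\partial_t\varphi+A^{\rho_0}\varphi+y\ell(\rho_0)<-Kd$. The function $\bar u-\varphi$ attains its maximum on $\Oc_T$. By (\ref{L}) it does so at $t=T$, where it is nonpositive. Letting $\eps\to0$, we get
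\[
u(t,y+d)\le\tU(d)+(Kd+ay)(T-t).
\]
Taking $y=d\to0$ and using 2) gives the first bound. Fixing $d$ and letting $y\to\infty$ bounds the upper limit in (\ref{apriori}) by $a(T-t)$. By 2), it is also at most $0$. \ep

\begin{Theorem}\label{comp}
Let $f$ be a subsolution and $g$ a supersolution of (\ref{VI}). Put $u=f^*$ and $w=g_*$, and suppose that $u(T,\cdot)\le w(T,\cdot)$. Suppose also that, for some bounded function $c$ and all $t\in[0,T]$,
\begin{gather}
\sup_{y>0}u(t,y)\le\liminf_{(s,y)\to(t,0)}w(s,y),\label{B0}\\
\limsup_{(s,y)\to(t,\infty)}\frac{u(s,y)}y\le c(t)\le\liminf_{(s,y)\to(t,\infty)}\frac{w(s,y)}y .\label{Binf}
\end{gather}
Then $u\le w$ on $\Oc_T$.
\end{Theorem}
\pf See Appendix. \ep

Both sides of (\ref{B0}) may be infinite, and no rate of blow-up at $y=0$ is imposed. We can now characterize the dual value function.

\begin{Corollary}\label{uniq}
1) Every subsolution $f$ with $f^*(T,\cdot)\le\tU$ satisfies $f^*\le\tv$.

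\noindent 2) A supersolution $f$ with $f_*(T,\cdot)\ge\tU$ satisfies $f_*\ge\tv$ if and only if, for all $t\in[0,T]$,
\begin{equation}\label{BC}
\liminf_{(s,y)\to(t,0)}f_*(s,y)\ge U(\infty)\qquad\mbox{and}\qquad
\liminf_{(s,y)\to(t,\infty)}\frac{f_*(s,y)}y\ge-b(t).
\end{equation}
Thus $\tv$ is the largest viscosity solution with terminal value $\tU$, and the only one satisfying (\ref{BC}).

\noindent 3) Let $f\in C(\Oc_T)\cap C^1(\Oc)$ be convex in $y$. If $f$ solves (\ref{VI}) pointwise and $f(T,\cdot)=\tU$, then $f=\tv$.
\end{Corollary}
\pf By (\ref{bounds}), every function above $\tv$ satisfies (\ref{BC}). By Theorem \ref{reg}, $\tv$ is a viscosity solution. Parts 1) and 2) now follow from (\ref{apriori}) and Theorem \ref{comp} with $c=-b$.

3) A classical solution is a viscosity solution, so $f\le\tv$. By 2), it suffices to prove
\begin{equation}\label{lowf}
f(t,y)\ge\tU(y)-b(t)y .
\end{equation}
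Convexity gives $H[f]\ge ay$. Hence $\partial_tf\le-ay$ wherever $\partial_yf<0$.

Suppose first that $f(t,\cdot)$ is nonconstant for every $t\in[t_1,T]$. By continuity, convexity and compactness, for all small $y_1$ we have $\partial_yf(t,y_1)<0$ for $t\in[t_1,T)$. For $x,\eps>0$, minimize
\[
\Gamma(t,y)=f(t,y)-U(x)+(x+b(t))y+\eps(T-t)
\]
over $[t_1,T]\times[y_1,y_2]$. At a minimizer with $t<T$ we would have $\partial_t\Gamma\ge0$, which forces $\partial_yf=0$. Then $\partial_y\Gamma>0$, so $y=y_1$, which is impossible. The minimum is thus attained at $T$, where $\Gamma\ge0$. As $x,\eps,y_1,y_2$ vary, this proves (\ref{lowf}) on $[t_1,T]$.

It remains to exclude times at which $f(t,\cdot)$ is constant. If there were any, there would be a largest one, $t_0<T$. By continuity (\ref{lowf}) would hold at $t_0$, so the constant would be at least $U(\infty)$. But $f\le\tv\le\max_{x\ge0}\{U(x+KT)-xy\}<U(\infty)$. \ep

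Neither condition in (\ref{BC}) can be removed. In the next two examples $U$ is a power utility, $\gamma=\eta/(1-\eta)$, and $\pi$ is arbitrary, so it may be a point mass. The functions which appear are convex and nonincreasing in $y$, and bounded in absolute value by $C(y+y^{-\gamma})$. By convexity their slopes are bounded by $C(1+y^{-\gamma-1})$. They therefore belong to the class $D_\gamma$ used in \cite{M1}.

\begin{Example}\label{ex0}\rm
Let $a\ge0$ and $0<t_0<T$. Put $f=\tv$ for $t>t_0$ and $f=0$ for $t\le t_0$. Since $\tv>0$, we have $f_*=f$, and $f^*=\tv$ for $t\ge t_0$.

The verification of the viscosity inequalities for $\tv$ at time $t$ (Section \ref{pfreg}, Step 5) uses only times $s\ge t$. So $f$ is a subsolution for $t\ge t_0$ and a supersolution for $t>t_0$. For $t\le t_0$, a test function from below has $\partial_y\psi=0$. For $t<t_0$, a test function from above has $\partial_y\psi=0$, $\partial_t\psi\ge0$ and $H[\psi]\ge ay\ge0$. Hence $f\ne\tv$ is a viscosity solution with terminal value $\tU$. It violates only the first condition in (\ref{BC}).
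\end{Example}

\begin{Example}\label{exinf}\rm
Let $\alpha=\beta\le m$. Then $\ell\ge0=\ell(1)$, $\tv=\tU$, and $Y\equiv1$ is a dual minimizer. Put
\[
f(t,y)=\sup_{x\ge T-t}\{U(x)-xy\}.
\]
Then $\tU(y)-(T-t)y\le f\le\tU$ and $f\in C^1(\Oc)$, with $\partial_tf=(y-U'(T-t))_+$ and $H[f]=0$. So $f$ is a subsolution, and it is a supersolution where $y\le U'(T-t)$.

Now let $f-\psi$ have a strict global minimum at a point with $y>U'(T-t)$. On this half-line $f(t,\cdot)$ is affine with slope $-(T-t)$. By the mean value theorem, there are $y_n\uparrow y$ with $\partial_y\psi(t,y_n)>-(T-t)$. Take $\rho=M$ on a set of finite positive measure and $\rho=1$ elsewhere. Since $\psi\le f+C$, we get $A^\rho\psi(t,y_n)\to-\infty$ as $M\to\infty$. Therefore $H_*[\psi](t,y)=-\infty$, and the supersolution inequality holds.

Hence $f\ne\tv$ is a continuous viscosity solution with terminal value $\tU$. It violates only the second condition in (\ref{BC}).
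\end{Example}

\begin{Remark}\rm
When $\alpha=\beta\le m$ and $\pi$ is a point mass, both examples meet all the hypotheses of the comparison theorem and of the corollary in Section 5 of \cite{M1}, and contradict their conclusions. Example \ref{exinf} relies on the envelope $H_*$ in the definition of supersolutions, whereas Example \ref{ex0} does not. The second condition in (\ref{BC}) has a simple meaning: it is the solvency boundary $x=b(t)$ of the primal problem, which reappears as an asymptotic slope.
\end{Remark}

\section{Appendix}

We use Fan's minimax theorem \cite{Fa} in the following form. Let $A$ be a compact convex subset of a Hausdorff topological vector space and $B$ a convex set. Let $\Lambda:A\times B\to\R$ be concave and upper semicontinuous in the first variable, and convex in the second. Then $\max_A\inf_B\Lambda=\inf_B\max_A\Lambda$.

\subsection{Proof of Theorem \ref{duality}}

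Let $Y=Z^\rho D\in\Yc(t)$ and $Q=Z_T^\rho\cdot P$. Under $Q$, the compensator of $\mu$ is $\rho_s(z)\pi(dz)ds$. For $\theta\in\Theta_t$, integration by parts gives $D_TX_T-\int X_-dD=x+\int D\,dX$. Since $D$ is predictable,
\begin{equation}\label{parts}
E^Q\Big[D_TX_T-\int_t^TX_{s-}dD_s\Big]=x+E\int_t^TY_s\Big(a+\theta_s\Big(\beta-\int\rho_s(z)z\,\pi(dz)\Big)\Big)ds .
\end{equation}
If $\theta$ is admissible, it follows that $E[Y_TX_T]\le x+E\int_t^TY_s\ell(\rho_s)ds$. Together with $U(X_T)\le\tU(yY_T)+yY_TX_T$, this gives
\begin{equation}\label{weak}
v(t,x)\le\tv(t,y)+xy .
\end{equation}
The same computation applies on $[s,T]$, conditionally on $\Fc_s$, with $Y\in\Yc(s)$, which is independent of $\Fc_s$. It gives
\begin{equation}\label{weakc}
E[U(X_T)\mid\Fc_s]\le\tv(s,y)+yX_s\quad\mbox{a.s.}
\end{equation}

For the converse, let $B$ be the set of pairs $(\xi,\nu)$ such that $\xi>0$ is $\Fc_T$-measurable, $\xi$ and $1/\xi$ are bounded, and $\nu\ge0$ is a bounded predictable process. For $x\in\R$, put
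\[
\Lambda_x(\theta;\xi,\nu)=E\Big[\tU(\xi)+\xi X_T+\int_t^T\nu_sX_s\,ds\Big].
\]
This is convex in $(\xi,\nu)$. Since $m<\infty$, it is affine and weakly continuous in $\theta$ on the weakly compact set $\Theta_t\subset L^2(ds\otimes dP)$.

If $\theta$ is not admissible, then $\{X_-<0\}$ has positive $ds\otimes dP$ measure, and $\nu=n1_{\{X_-<0\}}$ shows that $\inf_B\Lambda_x=-\infty$. If $\theta$ is admissible, then $\Lambda_x\ge E[U(X_T)]$. Take $\nu=0$, and let $\xi$ be the smallest minimizer of $r\mapsto\tU(r)+rX_T$ on $[1/n,n]$. As $X_T$ is bounded, monotone convergence gives $\inf_B\Lambda_x=E[U(X_T)]$.

The minimax theorem therefore yields the existence of an optimal strategy, and also
\[
v(t,x)=\inf_{y>0}\{V(y)+xy\},\qquad
V(y):=\inf\Big\{\max_{\theta\in\Theta_t}\Lambda_0(\theta;\xi,\nu):\ (\xi,\nu)\in B,\ E\Big[\xi+\int_t^T\nu_sds\Big]=y\Big\}.
\]
The function $V$ is convex and less than $+\infty$.

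Given $(\xi,\nu)$ as in the definition of $V(y)$, set
\[
\Gamma_s=E\Big[\xi+\int_s^T\nu_udu\Bigm|\Fc_s\Big],\qquad D_s=\exp\Big(-\int_t^s\frac{\nu_u}{\Gamma_u}du\Big),\qquad Z=\frac{\Gamma}{yD}.
\]
Then $Z$ is a martingale with $Z_t=1$, bounded above and away from zero. By martingale representation for Poisson random measures \cite[Chapter III]{JS}, $Z=Z^\rho$. Here $\rho$ and $1/\rho$ can be taken bounded, because the ratios $Z_s/Z_{s-}$ and their inverses are bounded. With $Y=ZD$ we have $yY_T=\xi$ and $-yZ\,dD=\nu\,ds$. So (\ref{parts}) gives
\[
\max_\theta\Lambda_0(\theta;\xi,\nu)=E\Big[\tU(yY_T)+\int_t^TyY_s\ell(\rho_s)ds\Big].
\]
Hence $V\ge\tv(t,\cdot)$, and $V$ is finite by (\ref{weak}). A finite convex function on $(0,\infty)$ is the supremum of its affine minorants. Consequently $V(y)=\sup_x\{v(t,x)-xy\}\le\tv(t,y)$, so that $V=\tv(t,\cdot)$. \ep

\subsection{Proof of Lemma \ref{basic}}

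1) The bounds follow from the choice $\theta=0$ and from $X_T\le x+KT$. An optimal strategy for $x_1$ is admissible for $x_2>x_1$, and there it gives strictly larger utility. So $v(t,x_1)<v(t,x_2)$, and the two optimal terminal wealths differ with positive probability. Convex combinations of the two strategies then give strict concavity.

2) Taking the infimum over rational $y$ in (\ref{weakc}) gives $E[U(X_T)\mid\Fc_s]\le v(s,X_s)$.

Conversely, let $\theta\in\Ac(t,x)$. Start from $x+\eps$ and follow $\theta$ until $s$. Round $X_s+\eps$ down to a multiple of $\eps$, and continue with a strategy which is optimal for that amount. The rounded amount is at least $X_s$ and takes finitely many values. Hence $v(t,x+\eps)\ge E[v(s,X_s)]$. By (\ref{conj}), $v(t,\cdot)$ is upper semicontinuous, so we may let $\eps\to0$.

For an optimal strategy, the two inequalities give $v(s,X_s)=E[U(X_T)\mid\Fc_s]$.

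3) Part 2) and (\ref{conj}) imply (\ref{time}). By concavity and local boundedness, $v$ and $\tv$ are locally Lipschitz in the positive space variable, uniformly in $t$. With (\ref{time}), this proves their continuity. Upper semicontinuity of $v$ on $[0,T]\times\R$ then follows from (\ref{conj}).

By 1), the maximizer in (\ref{conj}) exists and is unique. So $\tv(t,\cdot)$ is differentiable, with derivative $-\hat x$. Finally, if differentiable convex functions converge pointwise to a differentiable convex function, their derivatives converge locally uniformly \cite[Theorem 25.7]{Ro}. Thus $\hat x$ is continuous. \ep

\subsection{Proof of Theorem \ref{reg}}\label{pfreg}

Suppose that $a<0$, and let the superscript $0$ refer to the model with $a=0$. Lemma \ref{adm} and (\ref{conj}) give
\[
v(t,x)=v^0(t,x-b(t)),\qquad \tv=\tv^0-b(t)y,\qquad H[\tv]=H^0[\tv^0]+ay .
\]
So Theorems \ref{reg} and \ref{feed} for $a<0$ follow from the case $a=0$. We assume $a\ge0$ from now on.

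\medskip\noindent{\it Step 1: the primal Hamiltonian is continuous.} For $x>0$, put $F(t,x,y)=\sup_{\theta\in[0,1]}G(t,x,y,\theta)$, and put $F(t,0,y)=ay$. Since $G=-\infty$ for $\theta>h(x)$,
\begin{equation}\label{Fb}
ay\le F(t,x,y)\le(a+\beta h(x))y .
\end{equation}
Fix $\lambda<1$. For $\theta\le\lambda h(x)$ and $z\le\bar z$, we have $x-\theta z\ge(1-\lambda)x$. The integrand in $G$ is then locally bounded by $Cz$. Hence $F_\lambda=\max_{\theta\le\lambda h(x)}G$ is continuous for $x>0$.

Since $G$ is concave in $\theta$ and equals $ay$ at $\theta=0$, we have $\lambda(F-ay)\le F_\lambda-ay\le F-ay$. So $0\le F-F_\lambda\le(1-\lambda)\beta y$. Together with (\ref{Fb}), this shows that $F$ is continuous on $[0,T]\times[0,\infty)\times(0,\infty)$.

\medskip\noindent{\it Step 2: $H[\tv](t,y)=F(t,x,y)$ for $x=\hat x(t,y)$.} We have $\tv(t,y)+xy=v(t,x)$. Therefore $A^\rho\tv+y\ell(\rho)=\max_{\theta\in[0,1]}L(\theta,\rho)$, where
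\[
L(\theta,\rho)=(a+\beta\theta)y+\int k_\theta(z,\rho(z))\pi(dz),\qquad k_\theta(z,r)=\tv(t,ry)+ry(x-\theta z)-v(t,x).
\]
The function $L$ is affine in $\theta$ and convex in $\rho$. So $H[\tv]=\max_\theta\inf_\rho L$.

By (\ref{conj}), $\inf_{r>0}k_\theta(z,r)=v(t,x-\theta z)-v(t,x)$. The infimum may be taken inside the integral. Indeed, enumerate the positive rationals as $r_1=1,r_2,\dots$, and take sets $C_n\uparrow\R_+$ of finite measure. On $C_n$, let $\rho_n(z)$ be the first minimizer of $k_\theta(z,\cdot)$ among $r_1,\dots,r_n$. Elsewhere let $\rho_n=1$. Then $\rho_n\in\Sigma$, and $k_\theta(z,\rho_n(z))$ decreases to the infimum from the integrable function $-\theta yz$. Hence $\inf_\rho L(\theta,\rho)=G(t,x,y,\theta)$. This proves the claim, and also (\ref{HF}).

\medskip\noindent{\it Step 3: an upper bound for the time increment.} Let $x=\hat x(t,y)$ and $\theta\in\Ac(t,x)$, and write $W=v(t+r,\cdot)$. Put
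\[
\xi=x+\int_t^{t+r}(a+\beta\theta_s)ds\le\bar x:=x+Kr .
\]
Then $X_{t+r}$ equals $\xi$ minus the sum of the retained claims. The function $d\mapsto W(\xi)-W(\xi-d)$ is convex, nondecreasing and zero at $d=0$, so it is superadditive. By concavity of $W$, it does not increase when $\xi$ is replaced by $\bar x$. Since $W(\xi)\le\tv(t+r,y)+y\xi$, we obtain pathwise
\begin{equation}\label{path}
W(X_{t+r})-xy\le\tv(t+r,y)+\int_t^{t+r}(a+\beta\theta_s)y\,ds+\int_t^{t+r}\!\!\int\big[W(\bar x-\theta_sz)-W(\bar x)\big]\mu(ds,dz).
\end{equation}
Taking expectations and using Lemma \ref{basic}, 2), we get
\begin{equation}\label{up}
\tv(t,y)-\tv(t+r,y)\le r\,F(t+r,\hat x(t,y)+Kr,y).
\end{equation}

\medskip\noindent{\it Step 4: a lower bound in $\Oc_1$.} Let $x=\hat x(t,y)>0$, $x_r=\hat x(t+r,y)$, and $\theta_0=\lambda h(x)$ with $0\le\lambda<1$. If $\theta_0>0$, then $\bar z<\infty$, and we choose $\delta>0$ with $\theta_0(\bar z+\delta)<x$. If $\theta_0=0$, take $\delta=1$. Put $\bar S_u=S_{t+u}-S_t$ and $\sigma=\inf\{u:\bar S_u>\delta\}$. By Markov's inequality, $P(\sigma<r)\le mr/\delta$.

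Start at time $t$ from $x'=x_r-(a+\beta\theta_0)r$. Use $\theta_0$ up to time $t+(\sigma\wedge r)$, and $0$ afterwards. Since $x_r\to x$, for small $r$ the wealth stays in a fixed compact subset of $(0,\infty)$. On this set $W=v(t+r,\cdot)$ is Lipschitz, uniformly in $r$. Moreover,
\[
X_{t+r}=x_r-\theta_0\bar S_{\sigma\wedge r}-\beta\theta_0(r-\sigma)_+,\qquad E[(r-\sigma)_+]\le mr^2/\delta .
\]
The process $W(x_r-\theta_0\bar S_{\sigma\wedge u})$ changes only by its jumps, because $W$ is Lipschitz and $\bar S$ is an increasing pure jump process. Compensating these jumps, we find
\[
\tv(t,y)\ge E[W(X_{t+r})]-x'y=\tv(t+r,y)+E\int_0^{\sigma\wedge r}G(t+r,x_r-\theta_0\bar S_u,y,\theta_0)\,du+O(r^2).
\]
By bounded convergence, the expectation on the right, divided by $r$, tends to $G(t,x,y,\theta_0)$. Take the supremum over $\lambda$, and use Step 1 and (\ref{up}). We conclude that
\begin{equation}\label{right}
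\lim_{r\downarrow0}\frac{\tv(t+r,y)-\tv(t,y)}r=-F(t,\hat x(t,y),y)\quad\mbox{on }\Oc_1 .
\end{equation}

\medskip\noindent{\it Step 5: proof of 1) and 2).} A continuous function with a continuous right derivative is of class $C^1$. So (\ref{right}) and Step 2 give $\tv\in C^1(\Oc_1)$ and the equation on $\Oc_1$. If $a=0$ and $\hat x(t,y)=0$, then (\ref{time}) and (\ref{up}) show that the right derivative exists and equals $0=-F(t,0,y)$. Thus (\ref{right}) holds on all of $\Oc$, which proves 2).

If $\tv-\psi$ has a global maximum at $(t,y)\in\Oc$, then $\partial_y\psi=\partial_y\tv\le0$ and $H[\psi]\ge H[\tv]$ there. By (\ref{up}), $\partial_t\psi\ge-H[\tv]$. So $\tv$ is a subsolution. At a global minimum, either $\partial_y\psi=0$, or the point lies in $\Oc_1$ and
\[
\partial_t\psi+H_*[\psi]\le\partial_t\tv+H[\tv]=0 .
\]
So $\tv$ is a supersolution. The continuity statements are in Lemma \ref{basic}.

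\medskip\noindent{\it Step 6: under the hypotheses of 3), the right derivative $\partial_x^+v$ is finite and continuous on $[0,T)\times[0,\infty)$.} If $\bar z=\infty$, then $v(t,x)=U(x+a(T-t))$ and the claim is clear. Let $\bar z<\infty$ and fix $T_1<T$. All the estimates below are uniform in $t\le T_1$, in the initial wealth, and in the control $\phi$ of (\ref{flow}).

Let $\tau\le T-T_1$, and let $M$ be the supremum of $X$ on $[T-\tau,T]$. If $S_T-S_{T-\tau}\le\bar z/2$, the claims retained during this interval total at most $M/2$. Then $X_T\ge M/2$ and $X_T\ge a\tau-M/2$, so $X_T\ge a\tau/2$. By Markov's inequality, $P(X_T<r)\le Cr$ for all $r>0$. Since $U'$ is positive and decreasing,
\begin{equation}\label{UI}
E\big[U'(X_T)1_{\{X_T<r\}}\big]\le C\,(U(r)-U(0)).
\end{equation}

Let $0\le x_0<x_1<x_2\le x_0+\eps$. Let $X^0,X^1,X^2$ solve (\ref{flow}) from these points, with the same $\phi$. For $i=1,2$, the quotient $J^i=(X^i-X^{i-1})/(x_i-x_{i-1})$ solves
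\[
dJ^i=J^i_-\,\phi\,k^i\,dR,\qquad J^i_t=1 .
\]
Here $k^i\in[0,1/\bar z]$ is the slope of $h$ between $X^{i-1}_-$ and $X^i_-$, or its right derivative if these coincide. Thus $0\le J^i\le N:=e^{\beta T/\bar z}$. Furthermore, $k^1=k^2$ outside the set $B=\{|X^1_--\bar z|\le N\eps\}$.

Take $g\in C^1(\R)$ with $0\le g'\le1$, with $g'=1$ on $[\bar z-N\eps,\bar z+N\eps]$, and with oscillation at most $3N\eps$. The drift of $X^1$ is at least $a$, so the chain rule for $g(X^1)$ gives
\[
a\,E\int_t^T1_B\,ds\le3N\eps+T\int\min(z,3N\eps)\,\pi(dz)=:\omega_0(\eps).
\]
Note that $\omega_0(\eps)\to0$ as $\eps\to0$. We also have
\[
E|J^1_s-J^2_s|\le\frac{\beta+m}{\bar z}\,E\int_t^s\big(|J^1_u-J^2_u|+N1_B\big)du .
\]
By Gronwall's lemma, $E|J^1_T-J^2_T|\le C\omega_0(\eps)$.

Put $q_i=(U(X^i_T)-U(X^{i-1}_T))/(x_i-x_{i-1})$. Then $q_i=U'(\xi_i)J^i_T$ for some $\xi_i\in[X_T^0,X^0_T+N\eps]$. By (\ref{UI}), $E[q_i]\le C$ and, for every $r>0$,
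\[
E|q_1-q_2|\le C(U(r)-U(0))+CU'(r)\omega_0(\eps)+N\sup_{x\ge r}\big(U'(x)-U'(x+N\eps)\big).
\]
The function $U'$ is uniformly continuous on $[r,\infty)$. So the infimum $\omega(\eps)$ of the right side over $r$ tends to $0$ with $\eps$.

Now choose $\phi$ optimal for $x_1$. It is admissible from $x_0$ and from $x_2$, and therefore
\[
E[q_2]\le\frac{v(t,x_2)-v(t,x_1)}{x_2-x_1}\le\frac{v(t,x_1)-v(t,x_0)}{x_1-x_0}\le E[q_1].
\]
Hence $v(t,\cdot)$ is Lipschitz on $[0,\infty)$, uniformly in $t\le T_1$. By (\ref{time}), $v$ is continuous on $[0,T)\times[0,\infty)$. Taking $x_2=x_0+\eps$ and letting $x_1\downarrow x_0$, we obtain
\[
0\le\partial^+_xv(t,x_0)-\frac{v(t,x_0+\eps)-v(t,x_0)}\eps\le\omega(\eps).
\]
So $\partial_x^+v$ is a locally uniform limit of continuous functions.

\medskip\noindent{\it Step 7: proof of 3).} Put $y^*(t)=\partial_x^+v(t,0)$. This function is positive and continuous, and $\hat x(t,y)=0$ if and only if $y\ge y^*(t)$. From zero initial wealth, we have $X\le Kr$ and $\theta\le Kr/\bar z$ on $[t,t+r]$. Lemma \ref{basic}, 2) gives
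\[
v(t+r,ar)\le v(t,0)\le v(t+r,ar+\beta Kr^2/\bar z).
\]
By Step 6, $v(\cdot,0)$ is therefore of class $C^1$, with derivative $-ay^*$.

Fix $y$. The function $t\mapsto\tv(t,y)-v(t,0)$ is locally Lipschitz and vanishes on $\{t:y\ge y^*(t)\}$. So its derivative is zero almost everywhere on this set. Combining this with (\ref{right}), we find that for almost every $t$
\[
\partial_t\tv(t,y)=-F\big(t,\hat x(t,y),\min(y,y^*(t))\big).
\]
The right side is continuous on $\Oc$. Hence the identity holds everywhere and $\tv\in C^1(\Oc)$. For $y\ge y^*(t)$, it reads $\partial_t\tv=-ay^*(t)$, while $H[\tv]=ay$ by Step 2. \ep

\subsection{Proof of Theorem \ref{feed}}

As before, we may assume $a\ge0$. Formula (\ref{HF}) was proved in Step 2 above. The maximizer is unique because $G$ is strictly concave in $\theta$ where it is finite. Lemma \ref{adm} gives $\theta_s=0$ a.e.\ on $\{X_s=0\}$.

Fix $s<T$ and $\eps>0$, and let $B=\{X_s\ge\eps\}$. On $B$, the variable $y_s$ is positive and bounded, and $\hat x(s,y_s)=X_s$. Apply (\ref{path}) on $[s,s+r]$ with $x=X_s$ and $y=y_s$. Then use the martingale property of $v(\cdot,X)$ and the concavity of $G$ in $\theta$. With $\bar\theta_r=r^{-1}\int_s^{s+r}\theta_udu$, this gives
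\[
E\Big[1_B\frac{\tv(s,y_s)-\tv(s+r,y_s)}r\Big]\le E\big[1_B\,G(s+r,X_s+Kr,y_s,\bar\theta_r)\big].
\]
By (\ref{time}) and (\ref{right}), the left side tends to $E[1_BF(s,X_s,y_s)]$.

For almost every $s$, we have $\bar\theta_r\to\theta_s$ a.s. The function $G$ is at most $Ky$. It is upper semicontinuous for $x>0$, by Lemma \ref{basic} and Fatou's lemma. So the upper limit of the right side is at most $E[1_BG(s,X_s,y_s,\theta_s)]$. Since $G\le F$, we conclude that $\theta_s=\hat\theta(s,y_s)$ a.s.\ on $B$. Let $\eps\to0$. \ep

\subsection{Proof of Theorem \ref{comp}}

Suppose that $u(t_0,y_0)>w(t_0,y_0)$, where necessarily $t_0<T$. Put $\chi(t,y)=(1+y)(1+T-t)$, and choose $\zeta>0$ with
\begin{equation}\label{gap}
u(t_0,y_0)-w(t_0,y_0)>\zeta\chi(t_0,y_0).
\end{equation}

\medskip\noindent{\it Step 1: affine change of variable.} For $\delta\in(0,1)$, put $u_\delta(t,y)=u(t,(1-\delta)y+\delta y_0)$. Then $u_\delta(t_0,y_0)=u(t_0,y_0)$. Moreover, $u_\delta$ satisfies (\ref{L}) with right side $-K\delta(y+y_0)$.

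We claim that, for all small $\delta$,
\begin{equation}\label{term}
u_\delta(T,y)-w(T,y)\le\tfrac\zeta4(1+y)\quad\mbox{for all }y>0 .
\end{equation}
For $y\le y_0$, this follows from the monotonicity of $u(T,\cdot)$. Suppose that it fails along $\delta_n\to0$ at points $y_n\ge y_0$. We may assume that $y_n$ converges in $[y_0,\infty]$. A finite limit contradicts semicontinuity and $u(T,\cdot)\le w(T,\cdot)$. An infinite limit contradicts (\ref{Binf}) at $t=T$.

\medskip\noindent{\it Step 2: smoothing.} For $\eps\in(0,1)$, define on $\Oc_T$
\[
u_{\delta,\eps}(t,y)=\max\Big\{u_\delta(t+r,ye^k)-\frac{r^2+k^2}{\eps^2-r^2-k^2}:\ r^2+k^2<\eps^2,\ t+r\in[0,T]\Big\}.
\]
Since $u_\delta$ is locally bounded, the maximizers stay in a compact subset of the open disc, locally uniformly in $(t,y)$. So $u_{\delta,\eps}$ is locally Lipschitz. Clearly $u_{\delta,\eps}\ge u_\delta$.

Let $(t,y)$ be a point of differentiability with $0<t<T-\eps$, and let $(r,k)$ be a maximizer there. The function
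\[
(s,y')\mapsto u_\delta(s+r,y'e^k)-u_{\delta,\eps}(s,y'),
\]
defined for $s$ near $t$ with $s+r\in[0,T]$ and for all $y'>0$, is maximal at $(t,y)$. This has two consequences. First, $(\partial_tu_{\delta,\eps},e^{-k}\partial_yu_{\delta,\eps})(t,y)\in D^+u_\delta(t+r,ye^k)$. Second,
\[
u_{\delta,\eps}(t,\rho y)-u_{\delta,\eps}(t,y)\ge u_\delta(t+r,\rho ye^k)-u_\delta(t+r,ye^k)\quad\mbox{for all }\rho>0 .
\]
Lemma \ref{local} thus gives $\partial_yu_{\delta,\eps}\le0$ at $(t,y)$ and, for all $\rho\in\Sigma$,
\begin{equation}\label{ae}
\partial_tu_{\delta,\eps}+A^\rho u_{\delta,\eps}+ye^k\ell(\rho)\ge-K\delta(ye^k+y_0).
\end{equation}

Let $j$ be a smooth probability density with compact support in $(0,\eps)^2$, and put
\[
\psi_\eps(t,y)=\iint u_{\delta,\eps}\big((t+r)\wedge T,ye^k\big)\,j(r,k)\,dr\,dk .
\]
Then $\psi_\eps\in C^1(\Oc_T)$. By continuity of $u_{\delta,\eps}$, we can place the support of $j$ so close to the origin that $\psi_\eps(t_0,y_0)\ge u(t_0,y_0)-\eps$. By construction,
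\begin{equation}\label{locsup}
\psi_\eps(t,y)\le\max\big\{u_\delta(s,y'):\ (s,y')\in\Oc_T,\ |s-t|\le2\eps,\ |\log(y'/y)|\le2\eps\big\}.
\end{equation}
Each $A^\rho$ is linear and commutes with time translations and dilations. We average (\ref{ae}), use $|\ell|\le K$, and then take the infimum over $\rho$. For $0\le t<T-2\eps$ and all $y>0$, this gives
\begin{equation}\label{smooth}
\partial_y\psi_\eps\le0,\qquad \partial_t\psi_\eps+H[\psi_\eps]\ge-C_0(\delta+\eps)(1+y),
\end{equation}
where $C_0$ depends only on $K$ and $y_0$. We now fix $\delta$ so small that (\ref{term}) holds, $C_0\delta\le\zeta/4$ and $\delta\sup|c|\le\zeta/4$.

\medskip\noindent{\it Step 3: localization.} Let $\eps_n\to0$ and $(t_n,y_n)\to(t,y)\in[0,T]\times[0,\infty]$, where $t=T$ or $y\in\{0,\infty\}$. We claim that
\[
\limsup_n\frac{\psi_{\eps_n}(t_n,y_n)-w(t_n,y_n)}{1+y_n}\le\frac\zeta4 .
\]
We use (\ref{locsup}) in each of three cases.
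\begin{itemize}
\item If $y=0$, then $\limsup\psi_{\eps_n}(t_n,y_n)\le u(t,\delta y_0)<\infty$, and (\ref{B0}) applies.
\item If $y=\infty$, then by (\ref{Binf}) the upper limit is at most $(1-\delta)c(t)-c(t)\le\zeta/4$.
\item If $t=T$ and $0<y<\infty$, the claim follows from (\ref{term}) and semicontinuity.
\end{itemize}
By compactness of $[0,T]\times[0,\infty]$, there is therefore an integer $n$ such that, for all $\eps\le1/n$,
\begin{equation}\label{out}
\psi_\eps-w\le\tfrac\zeta2(1+y)\quad\mbox{outside }\Kc:=[0,T-1/n]\times[1/n,n].
\end{equation}
Fix $\eps<1/(2n)$ so small that $C_0\eps\le\zeta/4$ and, using (\ref{gap}), that $\psi_\eps-\zeta\chi-w>0$ at $(t_0,y_0)$.

\medskip\noindent{\it Step 4: conclusion.} For $(q,p)\in\R^2$, put $\varphi=\psi_\eps-\zeta\chi+qt+py$. If $(q,p)$ is small, then $\varphi-w$ is positive at $(t_0,y_0)$, and by (\ref{out}) it is negative outside $\Kc$.

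The function $(q,p)\mapsto\max_\Kc(\varphi-w)$ is finite and convex, and each maximizer $(t,y)$ is one of its subgradients. It is differentiable almost everywhere. So we may choose $(q,p)$ arbitrarily small such that the maximizer is unique. Then $w-\varphi$ has a strict global minimum at a point of $\Kc$.

The operators $A^\rho$ vanish on functions which are affine in $y$, so $H[\varphi]=H[\psi_\eps]$. For $(q,p)$ small, (\ref{smooth}) gives
\[
-\partial_y\varphi\ge\zeta-|p|>0,\qquad \partial_t\varphi+H[\varphi]\ge\tfrac\zeta2(1+y)-|q|\ge\tfrac\zeta4
\]
at every point of $[0,T-2\eps)\times(0,\infty)$. This set is a neighbourhood of $\Kc$ in $\Oc$, so $\partial_t\varphi+H_*[\varphi]\ge\zeta/4$ on $\Kc$. This contradicts Definition \ref{visc}(ii). \ep

\end{document}
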